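# On the Coverage of Jackknife and Conformal Intervals at the Double Descent Peak

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulations, the jackknife, the jackknife+ and full conformal prediction become unreliable for least squares when the number of features is close to the number of examples. Existing guarantees exclude this regime, and existing counterexamples use algorithms designed to fail. We determine exactly when these methods have training-conditional coverage for ridge and minimum-norm regression with Gaussian data, allowing any covariance and any penalty. The answer depends on one number, the residual degrees of freedom $\nu$. The expected coverage error is at most $C/\sqrt\nu$, where $C$ depends only on the nominal level, and ordinary least squares attains this rate. If $\nu$ and the signal-to-noise ratio stay bounded, coverage is arbitrarily close to zero on a non-vanishing fraction of training sets. For $d$ isotropic features, $n$ examples and penalty $\lambda$, coverage therefore holds if and only if $|d-n|+\sqrt{n\lambda}\to\infty$. We also show that at $d=n$, without a penalty, leave-one-out residuals are asymptotically half the size of test residuals. Consequently a nominal 90% jackknife interval has marginal coverage below 70%.

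## 1 Introduction

The jackknife, the jackknife+ and full conformal prediction use the same sample to fit a predictor and to assess its error. At nominal level $1-\alpha$, full conformal prediction covers a new label with probability at least $1-\alpha$ [Vovk et al., 2005], and the jackknife+ with probability at least $1-2\alpha$ [Barber et al., 2021]. These probabilities average over training sets. A user who trains once needs *training-conditional* coverage: the error rate should be close to $\alpha$ for most training sets.

Two experiments suggest that this can fail for an entirely standard learner. Barber et al. [2021] ran minimum-norm least squares on Gaussian data and found that the jackknife covered only about half of the test labels at $d=n$, where the double descent curve peaks. Bian and Barber [2023] found that the jackknife+ and full conformal prediction also lose training-conditional coverage in such ill-conditioned regressions. The negative theorems in both papers, however, concern specially constructed algorithms. This leaves open whether the failure of least squares persists in large samples, how wide the affected region is, and how much regularization removes it.

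We answer these questions for Gaussian linear models with arbitrary covariance. The relevant feature of the problem is the bottom of the spectrum of the regularized Gram matrix. When many small eigenvalues contribute to its inverse, the label noise averages out and all three methods are calibrated. When only a few contribute, there is a direction in which the noise strongly affects predictions but barely affects the residuals. A single Gaussian coordinate can then make the intervals far too short.

**Our contributions:** Section 3.1 bounds the coverage error by $C/\sqrt\nu$ and shows that this rate is attained. Section 3.2 proves failure when $\nu$ is bounded, which gives a necessary and sufficient condition. Section 3.3 treats the marginal coverage of the jackknife. Section 4 evaluates the condition for several spectra.

**Notation:** Let $\Sigma=\operatorname{diag}(\sigma_1\ge\sigma_2\ge\cdots)$ have $d\le\infty$ positive entries and finite trace. An example is
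$$x=\Sigma^{1/2}h,\qquad y=\langle\theta,h\rangle+\varepsilon,$$
where $\varepsilon$ and the coordinates of $h$ are independent standard normal variables. All methods below are scale equivariant, so unit noise variance is no restriction, and $\|\theta\|^2<\infty$ is the signal-to-noise ratio. We observe $n$ independent examples and predict an independent test example $(x_0,y_0)$.

We write $N$ for a standard normal variable, $\varphi$ for its density, and $\Psi(u)=\mathbb P(|N|\le u)$. The level $\alpha\in(0,1)$ is fixed, and
$$q=\Psi^{-1}(1-\alpha),\qquad \ell=\lceil(1-\alpha)(n+1)\rceil.$$
The variable $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb R^k$.

## 2 Related Work

Split conformal prediction has training-conditional coverage without assumptions on the learner [Vovk, 2012]. Bian and Barber [2023] proved that the jackknife+ and full conformal prediction do not. Positive results for methods that reuse the sample typically assume algorithmic stability [Steinberger and Leeb, 2023; Liang and Barber, 2023; Amann et al., 2023; Amann, 2025].

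The closest results concern proportional asymptotics. Steinberger and Leeb [2023] cover the jackknife for least squares when $d/n$ tends to a limit below one. Gibbs and Candès [2025] show that the conditional coverage of full conformal prediction concentrates for a class of $\ell_2$-regularized regressions. These works treat more learners than we do, but do not reach the unregularized interpolation threshold. Our upper bound is uniform in the dimension, covariance, signal and penalty, and it has a converse. To our knowledge, the converse is the first proof of the failure seen in the experiments above.

The ratio $n/\nu$ is familiar as the factor that inflates the noise in deterministic approximations to ridge risk [Bach, 2024; Zhou et al., 2024]. We do not assume that these approximations are accurate. Our proofs use generalized cross-validation (GCV) and its connection with rotations of the sample [Golub et al., 1979]. Its consistency in proportional asymptotics was studied by Patil et al. [2021]. We also use the leave-two-out covariance argument from stability analyses of cross-validation [Kumar et al., 2013; Bayle et al., 2020].

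## 3 Coverage of the Ridge Solution

The learner minimizes $\sum_i(y_i-\langle b,x_i\rangle)^2+\lambda\|b\|^2$, with the same $\lambda$ for every subsample. Let $\hat\mu$ be the fitted predictor, let $\hat\mu_{-i}$ be the fit without example $i$, and put $R_i=y_i-\hat\mu_{-i}(x_i)$. Each method misses $y_0$ exactly when at least $\ell$ training indices satisfy the corresponding comparison.

- **Jackknife:** $|y_0-\hat\mu(x_0)|>|R_i|$.
- **Jackknife+:** $\pm(y_0-\hat\mu_{-i}(x_0))>|R_i|$, with a common sign for these indices.
- **Full conformal:** $|y_0-\bar\mu(x_0)|>|y_i-\bar\mu(x_i)|$, where $\bar\mu$ is fitted to all $n+1$ examples.

For $\lambda=0$ we take the limit of each comparison as $\lambda\downarrow0$. This gives the usual methods for minimum-norm least squares, with one exception. When $d>n$, all full conformal residuals vanish at $\lambda=0$, and our convention describes an infinitesimal penalty instead of the trivial prediction set $\mathbb R$.

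For any of the three methods, write
$$\alpha_n=\mathbb P(\text{the method misses }y_0\mid\text{training set}).$$

**Definition 1 (Residual degrees of freedom).** For $\lambda>0$, let $\kappa>0$ solve $\lambda/\kappa+\sum_j\sigma_j/(\sigma_j+\kappa)=n$, and set
$$\nu=n-\sum_j\frac{\sigma_j^2}{(\sigma_j+\kappa)^2}
=\frac\lambda\kappa+\sum_j\frac{\sigma_j\kappa}{(\sigma_j+\kappa)^2}.$$
For $\lambda=0$, take the limit. In particular, $\nu=n-d$ for least squares with $d\le n$.

### 3.1 Many Residual Degrees of Freedom

**Theorem 1 (Conditional coverage).** There is a constant $C$, depending only on $\alpha$, such that all three methods satisfy
$$\mathbb E|\alpha_n-\alpha|\le\frac C{\sqrt\nu}$$
for every $n$, $\Sigma$, $\theta$ and $\lambda\ge0$.

The proof is in Appendix C. Rotational invariance shows that each method behaves like a Gaussian interval whose width is set by GCV. The errors in this approximation, and in GCV itself, are controlled by the effective rank of the inverse Gram matrix. Appendix B bounds that effective rank in terms of $\nu$, without conditions on the spectrum.

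The rate cannot be improved in general.

**Proposition 1.** There are $c>0$ and $n_*$, depending only on $\alpha$, such that for $\lambda=0$, $n\ge n_*$ and every $1\le d<n$, all three methods satisfy
$$\mathbb P\left(\alpha_n\ge\alpha+\frac c{\sqrt{n-d}}\right)\ge c.$$

The proof is in Appendix E. For least squares, then, the $n$ residuals give the same order of calibration accuracy as a holdout set of size $n-d$.

### 3.2 Few Residual Degrees of Freedom

We now consider sequences of problems in which $\Sigma$, $\theta$ and $\lambda$ may depend on $n$.

**Theorem 2 (Failure of conditional coverage).** Suppose that $n\to\infty$ while $\nu$ and $\|\theta\|$ stay bounded. For each of the three methods and every $\beta<1$,
$$\liminf\ \mathbb P(\alpha_n>\beta)>0.$$

The proof is in Appendix D. We look among the $j$ weakest singular directions of a nearly square part of the whitened design. One of them moves predictions by at least order $\sqrt n/j$. For a suitable large constant $j$, the same direction moves the residuals by much less. The label noise has a large component in this direction with probability bounded away from zero.

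Applying Theorem 2 to subsequences gives the criterion.

**Corollary 1.** If $\|\theta\|$ stays bounded, the following are equivalent for each method:

1. $\nu\to\infty$.
2. $\alpha_n\to\alpha$ in probability.
3. $\mathbb P(\alpha_n>\beta)\to0$ for some $\beta<1$.

### 3.3 Marginal Coverage of the Jackknife

The jackknife+ and full conformal prediction keep their marginal guarantees at the threshold. The jackknife fails even on average. Let $\tau^2$ be the mean squared test error of $\hat\mu$ given the training set, so that the test residual divided by $\tau$ is standard normal.

**Theorem 3.** Consider the jackknife with $\lambda=0$, and let $n\to\infty$ with $k$ fixed. The variables in each limit below are independent.

**(a)** Let $\Sigma=I$ and $d=n+k$ with $k\ge0$, and suppose $\|\theta\|$ is bounded. Then
$$|R_1|/\tau\ \Rightarrow\ V_k=(N^{-2}+\chi_{k+1}^{-2})^{-1/2}.$$
If $v$ is the $(1-\alpha)$-quantile of $V_k$, then
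$$\limsup_n\,(1-\mathbb E\alpha_n)\le\Psi\big(\mathbb E[V_k\mid V_k\ge v]\big).$$
For $k=0$, the variable $V_0$ has the law of $|N|/2$, and the bound equals $\Psi(\varphi(q)/\alpha)$. For every $k\ge0$, we have $\liminf_n\mathbb E\alpha_n\ge\alpha^{1/4+o(1)}$ as $\alpha\to0$.

**(b)** Let $d=n-k$ with $k\ge1$, and let $\Sigma$ and $\theta$ be arbitrary. Let $q_k$ be the $(1-\alpha)$-quantile of $|G_1|/\|G\|^2$, where $G\sim\mathcal N(0,I_k)$. Then
$$\alpha_n\ \Rightarrow\ 1-\Psi(q_k\chi_k\chi_{k+1}),$$
and $\lim_n\mathbb E\alpha_n=(2^{k-1}+o(1))\alpha$ as $\alpha\to0$.

The proof is in Appendix E. At $d=n$, part (a) bounds the limiting coverage by $0.70$ at nominal level $0.90$, and by $0.86$ at nominal level $0.99$. Part (b) rules out a guarantee of the form $\mathbb E\alpha_n\le C\alpha$ with an absolute constant $C$, even for full-rank least squares in a correctly specified Gaussian model.

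## 4 Coverage as a Function of Model Size and Spectrum

For $\Sigma=I_d$, the equation for $\kappa$ is quadratic. With $D=\sqrt{(n-d)^2+2\lambda(n+d)+\lambda^2}$, it gives $\nu=D/(1+\kappa)$ and $\kappa\le D/n$. Hence
$$\nu\asymp\min\{n,\ |d-n|+\sqrt{n\lambda}\}.$$
Without a penalty, failure is confined to a window of bounded width around $d=n$. Moving away from the threshold by any diverging number of features restores coverage. So does any penalty much larger than $1/n$, which is the scale of the smallest eigenvalue of a square Gaussian Gram matrix. Inside the window, a penalty of order $1/n$ does not suffice.

Failure does not require a dimension tuned to the sample size. Take $d=\infty$, $\lambda=0$ and $\sigma_j=e^{-j}$. Then
$$\nu\le\sum_j\min\{\sigma_j/\kappa,\ \kappa/\sigma_j\}<4$$
for every $n$. Theorem 2 therefore applies to one fixed distribution and one fixed learner at all large sample sizes.

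In contrast, if $\sigma_j=j^{-a}$ with $a>1$ and $\lambda=0$, then $\kappa\asymp n^{-a}$ and order $n$ eigenvalues are comparable to $\kappa$. Thus $\nu\asymp n$, and the coverage error is $O(n^{-1/2})$ even though the learner interpolates noisy labels.

## 5 Conclusion and Future Work

For Gaussian ridge regression with bounded signal-to-noise ratio, the jackknife, the jackknife+ and full conformal prediction have training-conditional coverage exactly when the residual degrees of freedom diverge. The failures observed at the interpolation threshold persist in large samples.

Our proofs use Gaussian features and noise, and we do not establish the criterion for other distributions. We prove sharpness of the rate for ordinary least squares, not for every spectrum. The probability in Theorem 2 is positive but may be small, and finding its value remains open.

## A Preliminaries

### A.1 Gaussian facts

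We use the following standard results.

**(G1)** If $G$ is a standard Gaussian vector and $A\succeq0$ is nonzero, then $\mathbb P(G^\top AG\le u\operatorname{tr}A)\le C\sqrt u$.

**(G2)** A nonnegative Gaussian polynomial $X$ of degree at most four satisfies $\mathbb P(X\ge\mathbb EX/2)\ge c$. This follows from hypercontractivity and the Paley–Zygmund inequality.

**(G3)** Let $G$ be an $n\times k$ standard Gaussian matrix, with $k\le n$. For a fixed vector $v$, the quantity $v^\top(G^\top G)^{-1}v$ has the law of $\|v\|^2/\chi_{n-k+1}^2$. If $k\le n-2$, then $\mathbb E(G^\top G)^{-1}=I/(n-k-1)$. The lower Cholesky factor of $G^\top G$ has independent entries, with $\chi_{n-i+1}$ in diagonal position $i$ and standard normal entries below the diagonal.

**(G4)** For $j\le n/2$, the $j$th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $Cj/\sqrt n$ with probability at least $1-C\exp(-cj^2)$ [Szarek, 1991].

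### A.2 Reduction to a positive penalty

For fixed data, all predictions are rational functions of $\lambda$. Each comparison in Section 3 is therefore eventually constant as $\lambda\downarrow0$, and $\alpha_n(\lambda)\to\alpha_n(0)$ by dominated convergence. Theorem 1 passes to this limit. For Theorem 2, replace each zero penalty by a positive one so small that $\nu$ changes by $o(1)$ and $\alpha_n$ by $o(1)$ in probability. We assume $\lambda>0$ until Appendix E.

### A.3 A common form for the three methods

Let $Z$ have the whitened training inputs as rows, and let $z_j$ be its columns. From now on, $y=Z\theta+\varepsilon$ is the vector of training labels and $h$ is the whitened test input. Define
$$K=Z\Sigma Z^\top+\lambda I,\qquad P=K^{-1},\qquad m=\operatorname{tr}P,\qquad W=PZ\Sigma,$$
$$H=\Sigma-\Sigma Z^\top PZ\Sigma\succeq0,\qquad w=Wh,\qquad s=\lambda+h^\top Hh.$$
The prediction is $\langle\hat\theta,h\rangle$, where $\hat\theta=W^\top y$. Given the training set, the test residual $e=y_0-\hat\mu(x_0)$ is $\mathcal N(0,\tau^2)$, with $\tau^2=1+\|\hat\theta-\theta\|^2$.

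Block inversion gives the inverse Gram matrix of all $n+1$ examples:
$$\bar P=\begin{pmatrix}0&0\\0&P\end{pmatrix}+\frac1s\binom1{-w}\binom1{-w}^{\!\top}.\tag{1}$$
Consequently, adding the test example changes $\hat\theta$ by $eHh/s$. The residuals of the augmented fit are proportional to $e$ and $s(Py)_i-w_ie$. We also have the leave-one-out identities
$$R_i=(Py)_i/P_{ii},\qquad y_0-\hat\mu_{-i}(x_0)=e+w_iR_i.$$

Let $\hat\tau=\sqrt n\|Py\|/m$ be the square root of the GCV estimate, and put
$$r=\frac{\hat\tau}\tau,\qquad t=\frac e{\hat\tau},\qquad g_i=\frac{\sqrt n(Py)_i}{\|Py\|},\qquad Q_i=\frac{nP_{ii}}m,\qquad S=\frac{sm}n.$$
The three comparisons become, respectively,
$$|t|Q_i>|g_i|,\qquad \pm(tQ_i+w_ig_i)>|g_i|,\qquad |t|>|Sg_i-w_it|.\tag{2}$$

The law of $(Z,y)$ is invariant under left multiplication by an orthogonal matrix. Let $\mathcal O$ be the $\sigma$-field generated by its orbit. The quantities $m,\hat\theta,\tau,\hat\tau,H$ and $W^\top W$ are $\mathcal O$-measurable. Given $\mathcal O$ and the test example, $g$ is uniform on the sphere of radius $\sqrt n$. Moreover, $(g_i,Q_i,w_i)$ has the law of
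$$\left(\frac{\sqrt n\langle o,Py\rangle}{\|Py\|},\ \frac{n\,o^\top Po}m,\ \langle o,w\rangle\right),\tag{3}$$
where $o$ is a uniform unit vector and $P,y,w$ come from any representative of the orbit.

Finally, let $P_j=(K-\sigma_jz_jz_j^\top)^{-1}$ and $m_j=\operatorname{tr}P_j$. The matrix $P_j$ is independent of $z_j$, and
$$Pz_j=\frac{P_jz_j}{1+\sigma_jz_j^\top P_jz_j},\qquad L_j:=\sigma_jz_j^\top Pz_j\in[0,1].\tag{4}$$

## B The Spectrum of the Inverse Gram Matrix

Write $\|X\|_*=(\mathbb E\min\{X^2,1\})^{1/2}$. This satisfies the triangle inequality. In Appendices B and C we may assume that $\nu$, and hence $n$, exceeds a large constant. The numbers $\kappa$ and $\nu$ always refer to the original problem.

**Lemma 1.** For any sample size $n'$ with $|n'-n|\le3$,
$$\|\log(\kappa m)\|_*^2\le\frac C\nu,\qquad \mathbb E\frac{\operatorname{tr}P^2}{m^2}\le\frac C\nu.$$

*Proof.* Put $F(u)=\lambda u+\sum_j\sigma_ju/(1+\sigma_ju)$, so that $F(1/\kappa)=n$. Termwise comparison gives $uF'(u)\ge\nu\exp(-|\log(\kappa u)|)$. Let $\phi(u)$ be $-\log(\kappa u)$ clipped to $[-1,1]$. Then
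$$\phi(u)(n-F(u))\ge\nu\phi(u)^2/2.\tag{5}$$

Differentiation with respect to $z_j$ gives
$$\operatorname{div}(Pz_j)=m(1-L_j)-\sigma_jz_j^\top P^2z_j,\qquad \nabla m=-2\sigma_jP^2z_j.$$
Set $\psi_j(u)=\phi(u)/(1+\sigma_ju)$. Gaussian integration by parts for the vector field $\sigma_j\psi_j(m)Pz_j$ yields
$$\mathbb E\left[\phi(m)\left(L_j-\frac{\sigma_jm}{1+\sigma_jm}\right)\right]
=-\sigma_j^2\,\mathbb E\big[\psi_j(m)z_j^\top P^2z_j+2\psi_j'(m)z_j^\top P^3z_j\big].$$
We have $\sigma_j|\psi_j(m)|\le1/m$ and $\sigma_j|\psi_j'(m)|\le2/m^2$. Also, $\sum_j\sigma_jz_j^\top P^{k+1}z_j\le\operatorname{tr}P^k\le m^k$ for $k=1,2$. Since $n'=\lambda m+\sum_jL_j$, summing over $j$ gives
$$\mathbb E[\phi(m)(n'-F(m))]\le5.$$
With (5), this proves the first bound. Removing one feature changes $F$ by at most one, so the same bound holds for each $m_j$.

For the second bound, take the trace of $P=PKP$:
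$$1=\lambda\frac{\operatorname{tr}P^2}m+\sum_j\frac{\sigma_j\|Pz_j\|^2}m.\tag{6}$$
By (4), (G1), Markov's inequality and $m\le m_j$, the conditional mean of the $j$th summand given $P_j$ is at least
$$c\,\frac{\sigma_jm_j}{(1+\sigma_jm_j)^2}\,\frac{\operatorname{tr}P_j^2}{m_j^2}.$$
Outside an event of probability $C/\nu$, both $m$ and $m_j$ are within a factor three of $1/\kappa$. Furthermore, $\operatorname{tr}P_j^2\ge\operatorname{tr}P^2$ and $\operatorname{tr}P^2/m^2\le1$. The mean of that summand is thus at least
$$c\,\frac{\sigma_j\kappa}{(\sigma_j+\kappa)^2}\left(\mathbb E\frac{\operatorname{tr}P^2}{m^2}-\frac C\nu\right).$$
The first term of (6) obeys the same bound with weight $\lambda/\kappa$. These weights sum to $\nu$, which proves the claim. ∎

Define
$$\rho_h^2=\frac{\operatorname{tr}P^2}{m^2}+\frac{\|w\|^2}n+(S-1)^2,\qquad \rho^2=\mathbb E_h\rho_h^2,$$
where $\mathbb E_h$ averages over the test input. Note that $\rho_h^2\ge1/n$, and that $\rho$ is an $\mathcal O$-measurable function of $Z$.

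**Lemma 2.** For each of the sample sizes $n-2$, $n-1$ and $n$, we have $\|\rho\|_*^2\le C/\nu$.

*Proof.* We treat sample size $n$, the others being identical. Let $\bar m=\operatorname{tr}\bar P$ and $\bar Q=(n+1)\bar P_{00}/\bar m$. Rotational invariance and Lemma 1 give
$$\mathbb E(\bar Q-1)^2\le C/\nu,\qquad \mathbb E\big[n(\bar P^2)_{00}/\bar m^2\big]\le C/\nu.$$
By (1),
$$S=\frac{n+1}n\,\frac m{\bar m\bar Q},\qquad \|w\|^2\le\frac{(\bar P^2)_{00}}{\bar P_{00}^2}.\tag{7}$$
Discard the event $\bar Q<1/2$, whose probability is at most $C/\nu$, and apply Lemma 1 to $m$ and $\bar m$. This gives $\mathbb E\min\{\rho_h^2,1\}\le C/\nu$. Given $Z$, the quantity $\rho_h^2$ is a nonnegative polynomial of degree at most four in $h$. By (G2), $\mathbb E_h\min\{\rho_h^2,1\}\ge c\min\{\rho^2,1\}$. ∎

## C Proof of Theorem 1

**Lemma 3 (Reduction to GCV).** On the event $r\le2$, each method satisfies
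$$\mathbb E\big[\,|\alpha_n-(1-\Psi(qr))|\ \big|\ \mathcal O\big]\le C\rho.$$

*Proof.* Given the training set, the event $|t|>q$ has probability $1-\Psi(qr)$. It suffices to bound the probability that this event and the event of a miss disagree.

Condition on $\mathcal O$ and the test example. Put $\Delta_i=\max\{|Q_i-1|,|w_i|,|S-1|\}$, and call $i$ *exceptional* if
$$\Delta_i\ge\frac{\big||t|-|g_i|\big|}{|t|+|g_i|}.$$
For a non-exceptional index, all comparisons in (2) hold if $|t|>|g_i|$, using the sign of $t$ for the jackknife+. They all fail, for both signs, if $|t|<|g_i|$.

In (3), write $\sqrt n\,o=g_iv+\sqrt{n-g_i^2}\,o'$, where $v=Py/\|Py\|$ and $o'$ is an independent uniform unit vector in $v^\perp$. Expanding the linear and quadratic forms, and using $\operatorname{Var}(o'^\top Po')\le C\operatorname{tr}P^2/n^2$, gives
$$\mathbb E[\Delta_i^2\mid g_i]\le C(1+g_i^4)\rho_h^2.\tag{8}$$

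Let $\eta=\min\{||t|-q|,1\}$. Suppose first that $|t|>q$, and let $I=\{i:|g_i|\le q+\eta/2\}$. Represent $g$ as $\sqrt nG/\|G\|$. Chebyshev's inequality shows that $|I|\ge\ell+c\eta n$ except with probability $C/(n\eta^2)$.

An exceptional $i\in I$ has $\Delta_i\ge c(q+\eta-|g_i|)$. The density of $g_i$, multiplied by $1+g_i^6$, is uniformly bounded. By (8), the expected number of exceptional indices in $I$ is at most
$$Cn\rho_h^2\int_{\eta/2}^\infty u^{-2}\,du\le Cn\rho_h^2/\eta.$$
Markov's inequality now shows that the method misses except with probability $C\rho_h^2/\eta^2$.

If $|t|<q$, take $I=\{i:|g_i|\ge q-\eta/2\}$ instead. Then $|I|>n-\ell+c\eta n$ with the same probability bound, and an exceptional $i\in I$ has $\Delta_i\ge(|g_i|-q+\eta)/(|g_i|+q)$. The same calculation shows that the method covers except with probability $C\rho_h^2/\eta^2$.

It remains to average over the test example. Given $\mathcal O$, the pair $(h,e)$ is Gaussian. Thus $\mathbb E[\rho_h^2\mid\mathcal O,e]$ is a nonnegative polynomial of degree at most four in $e/\tau$, with mean $\rho^2$. By equivalence of norms on such polynomials, it is at most $C\rho^2(1+(e/\tau)^4)$. Since $e/\tau=rt$, the disagreement probability is at most
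$$C\int r\varphi(rt)\,(1+r^4t^4)\min\{1,\rho^2/\eta^2\}\,dt\le C\rho$$
when $r\le2$. ∎

**Lemma 4 (Accuracy of GCV).** We have $\|r-1\|_*\le C/\sqrt\nu$.

*Proof.* When an example is added to a sample, the coefficient vector moves by $\tau D$, where $D=|e/\tau|\,\|Hh\|/s$. Given the sample, $s$ has mean $\lambda+\operatorname{tr}H$ and variance $2\operatorname{tr}H^2$. Separate the event $s<\mathbb E_hs/2$ and use Gaussian fourth moments on its complement. This gives
$$\mathbb E[\min\{D^2,1\}\mid\text{sample}]\le\frac{C\operatorname{tr}H^2}{(\lambda+\operatorname{tr}H)^2}\le C\min\{\rho^2,1\}.$$
The last inequality holds because the middle ratio is half the relative variance of $S$. By Lemma 2,
$$\|D\|_*\le C/\sqrt\nu\tag{9}$$
when the starting sample has size $n-2$ or $n-1$.

Let $\tau_i$ and $\tau_{ij}$ be the root mean squared test errors of the fits that omit $i$ and $\{i,j\}$. Let $R_{ij}$ be the residual at $i$ of the latter fit. Put
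$$T_i=R_i/\tau_i,\qquad T_{ij}=R_{ij}/\tau_{ij}.$$
Both are standard normal given all examples other than $i$, and $T_{ij}$ does not depend on example $j$.

Let $f(u)=\min\{|u|,1\}$. It is $1$-Lipschitz, and $|f(au)-f(u)|\le\min\{1,|\log a|\}$ for $a>0$. Conditioning on all but one example shows that
$$\operatorname{Cov}(f(T_1),f(T_2))=\mathbb E\big[(f(T_1)-f(T_{12}))(f(T_2)-f(T_{21}))\big].$$
Let $D$ correspond to adding example $2$ to the sample that omits $1$ and $2$. Then $|\tau_1/\tau_{12}-1|\le D$, and $(R_1-R_{12})/\tau_{12}$ is conditionally $\mathcal N(0,D^2)$. By (9) and Cauchy–Schwarz, the covariance is at most $C/\nu$. Hence
$$\Big\|\frac1n\sum_if(T_i)-\mathbb Ef(N)\Big\|_{L^2}\le C/\sqrt\nu.\tag{10}$$

Now $T_i=rg_i(\tau/\tau_i)/Q_i$. Equation (9) bounds $\|\tau/\tau_i-1\|_*$, while (3) and Lemma 1 give $\mathbb E(Q_i-1)^2\le C/\nu$. We may therefore replace $T_i$ by $rg_i$ in (10).

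Given $\mathcal O$, the representation $g=\sqrt nG/\|G\|$ shows that $n^{-1}\sum_if(rg_i)$ is within $C/\sqrt n$ in $L^2$ of $\psi(r)$, where $\psi(a)=\mathbb Ef(aN)$. Thus $\|\psi(r)-\psi(1)\|_{L^2}\le C/\sqrt\nu$. The function $\psi$ is strictly increasing and $\psi'(1)>0$, which proves the lemma. ∎

Combining Lemmas 2–4 gives
$$\mathbb E|\alpha_n-\alpha|\le\mathbb P(r>2)+C\|\rho\|_*+C\|r-1\|_*\le C/\sqrt\nu.$$
This proves Theorem 1. ∎

## D Proof of Theorem 2

Assume that $\nu\le\bar\nu$ and $\|\theta\|\le\bar\nu$. Constants may now depend on $\bar\nu$, and all statements are for sufficiently large $n$.

Let $n_1=\#\{j:\sigma_j\ge\kappa\}$, and define
$$a=\sum_{j\le n_1}\sigma_j^{-1},\qquad b=\lambda+\sum_{j>n_1}\sigma_j,\qquad B=\lambda I+\sum_{j>n_1}\sigma_jz_jz_j^\top.$$
Each summand $\sigma_j\kappa/(\sigma_j+\kappa)^2$ is at least $\frac14\min\{\sigma_j/\kappa,\kappa/\sigma_j\}$. It is also at least half the distance from $\sigma_j/(\sigma_j+\kappa)$ to $\{0,1\}$. Definition 1 therefore gives
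$$|n-n_1|\le2\bar\nu,\qquad ab\le16\bar\nu^2.\tag{11}$$

### D.1 Noise that the residuals do not detect

**Lemma 5.** For every $\delta>0$ there is $p>0$ such that $\mathbb P(r\le\delta\mid Z)\ge p$ with probability at least $1-\delta$ over $Z$.

*Proof.* Let $p_1\ge\cdots\ge p_n$ be the eigenvalues of $P$. Fix an integer $J\ge2\bar\nu+2$, to be chosen large. Since $jp_j\le2\sum_{j/2<i\le j}p_i$, there is a deterministic $j\in\{2J,4J,\ldots,2^JJ\}$ with
$$\mathbb E[jp_j/m]\le2/J.\tag{12}$$
The matrix $K$ dominates the Gram matrix of the first $n-J$ features. By (G3), $\mathbb E\sum_{i>J}p_i\le a/(J-1)$, and hence
$$\mathbb E[jp_j]\le2a/(J-1).\tag{13}$$

Let $Z_1$ and $W_1$ consist of the first $n_1$ columns of $Z$ and $W$. Let $\Pi$ project onto the $j$ lowest eigenvectors of $Z_1Z_1^\top$. By (11), interlacing and (G4),
$$\|\Pi Z_1\|\le Cj/\sqrt n$$
except with probability $C\exp(-cJ^2)$.

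Choose a unit vector $u$ in the range of $\Pi$ that is orthogonal to the top $j-1$ eigenvectors of $P$. Then $\|Pu\|\le p_j$. The identity $u=KPu$ gives
$$u=\Pi Z_1W_1^\top u+\Pi BPu.$$
Since $B\preceq K$, we have $\|\Pi BPu\|^2\le\operatorname{tr}(\Pi B)\,p_j$. Independence gives $\mathbb E\operatorname{tr}(\Pi B)=jb$. By (11), (13) and Markov's inequality, $\|\Pi BPu\|\le1/2$ with probability tending to one as $J$ grows. On these events,
$$\|W^\top u\|\ge c\sqrt n/j.\tag{14}$$

Write $y=\xi u+y'$, where $\xi=\langle\varepsilon,u\rangle$ is standard normal and independent of $(Z,y')$. We claim that
$$\mathbb E[\|Py'\|^2/m^2]\le1+\|\theta\|^2.\tag{15}$$
The noise contributes at most one. For the signal, changing the sign of a column preserves $P$, so cross terms vanish. It remains to show $\mathbb E[\|Pz\|^2/m^2]\le1$ for a column $z$ with eigenvalue $\sigma$. Differentiation gives
$$\begin{aligned}
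\operatorname{div}(P^2z)&=\operatorname{tr}P^2-\sigma\big(m\,z^\top P^2z+\operatorname{tr}(P^2)\,z^\top Pz+2z^\top P^3z\big)\\
&\le\operatorname{tr}P^2-4\sigma z^\top P^3z,\\
\langle\nabla m^{-2},P^2z\rangle&=4\sigma z^\top P^4z/m^3\le4\sigma z^\top P^3z/m^2.
\end{aligned}$$
Thus $P^2z/m^2$ has divergence at most one, and integration by parts proves (15).

Given $(Z,y')$, choose the sign of $\xi$ for which $\langle\xi W^\top u,\ W^\top y'-\theta\rangle\ge0$. If $\xi$ has this sign and $|\xi|\ge T$, then $\tau\ge|\xi|\|W^\top u\|$. By (14),
$$r\le C\left(\frac{jp_j}m+\frac jT\,\frac{\|Py'\|}m\right).$$
Choose $J$ so that, with probability at least $1-\delta/2$, (14) holds and the first term contributes at most $\delta/2$. This is possible by (12). Next use (15) and $j\le2^JJ$ to choose $T$. Outside a further set of designs of probability $\delta/2$, the second term then contributes at most $\delta/2$ with conditional probability at least $1/2$. The lemma follows with $p=\mathbb P(N\ge T)/2$. ∎

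### D.2 Designs with small prediction weights

In full conformal prediction, a large test residual can also inflate the training residuals through the weights $w_i$. The next lemma excludes this effect with positive probability.

**Lemma 6.** For every $\gamma>0$, we have $\liminf\mathbb P(\|W\|_F^2\le\gamma n)>0$.

*Proof.* Let $n_0=\min\{n,n_1\}$. Let $Z_*$ and $\Sigma_*$ be the restrictions to the first $n_0$ features, and put
$$K_*=Z_*\Sigma_*Z_*^\top,\qquad Y=Z_*(Z_*^\top Z_*)^{-1}.$$
For $0<\epsilon\le1/2$, consider the event $\mathcal E=\{\|Y\|_F^2\le\epsilon n\}$.

We first show that $\mathbb P(\mathcal E)$ is bounded below. Write the Cholesky factor of $Z_*^\top Z_*$ as $\begin{pmatrix}A_1&0\\G&A_2\end{pmatrix}$, where $A_2$ is $J\times J$. Then
$$\|Y\|_F^2\le\|A_1^{-1}\|_F^2+\|A_2^{-1}\|_F^2\big(1+\|GA_1^{-1}\|_F^2\big).$$
By (G3), the blocks are independent, $\mathbb E\|A_1^{-1}\|_F^2\le n/(J-1)$, and $\mathbb E\|GA_1^{-1}\|_F^2\le2n$. The event $\|A_2^{-1}\|_F^2\le1/J$ has positive probability uniformly in $n$, because $n-n_0$ is bounded. Conditionally on this event, $\|Y\|_F^2$ has mean at most $5n/J$. Taking $J\ge10/\epsilon$ proves the claim.

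Condition on $\mathcal E$ for the rest of the proof. The columns $z_j$ with $j>n_0$ remain independent standard Gaussian vectors. With $\dagger$ denoting the pseudoinverse, the inequality $(K_*+B)^{-1}\succeq K_*^\dagger-K_*^\dagger BK_*^\dagger$ gives
$$\operatorname{tr}(PB)\le\operatorname{tr}\big((K_*+B)^{-1}B\big)\le n-n_0+\operatorname{tr}(K_*^\dagger B).$$
The event $\mathcal E$ is invariant under right rotations of $Z_*$, so $\mathbb E\operatorname{tr}K_*^\dagger\le a\epsilon n/n_0\le a$. Using $L_j\le1$ for $n_0<j\le n_1$, we obtain
$$\mathbb E\sum_{j>n_0}L_j\le|n-n_1|+ab\le C.$$
By (4) and (G1), the conditional mean of $L_j$ given the other columns is at least $c\min\{\sigma_jm_j,1\}$. Therefore
$$\mathbb E\sum_{j>n_0}\min\{\sigma_jm_j,1\}\le C,\tag{16}$$
where $C$ does not depend on $\epsilon$.

Let $v_j=\sigma_jPz_j$ be column $j$ of $W$. The first $n_0$ columns form the matrix
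$$PK_*Y=(I-\lambda P)Y-\sum_{j>n_0}v_jz_j^\top Y.$$
Consequently,
$$\|W\|_F\le\|Y\|_F+\sum_{j>n_0}\|v_j\|\,(1+\|Y^\top z_j\|).$$
If $\sigma_jm_j\le1$, the conditional mean of the $j$th summand is at most $\sigma_jm_j(1+\sqrt{\epsilon n})$, by (4) and Cauchy–Schwarz. Equation (16) controls the sum of these terms.

By (16) again, the expected number of remaining indices is at most $C$. For each of them, (4) gives $\|v_j\|\le1/|\zeta_j|$, where $\zeta_j$ is the coordinate of $z_j$ along a top eigenvector of $P_j$. Given the other columns, $\zeta_j$ is standard normal. Thus the probability that any remaining index has $\|v_j\|>M$ or $\|Y^\top z_j\|>M\sqrt{\epsilon n}$ is at most $C/M$, for $M\ge1$.

It follows that $\|W\|_F\le C(1+\sqrt{\epsilon n})$ with conditional probability at least $1/2$, again with $C$ independent of $\epsilon$. Choose $\epsilon$ small in terms of $\gamma$. ∎

### D.3 Completing the proof

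Set $\gamma=\alpha(1-\beta)/20$. By Lemma 6, the event $\|W\|_F^2\le\gamma n$ has probability at least some $c_1>0$.

Since $m\le\bar m$, equation (7) gives $S\le2/\bar Q$. By rotational invariance and (G1), $1/\bar Q$ is bounded in probability. By (G2), so is $\mathbb E_hS$. Choose $M$ with $\mathbb P(\mathbb E_hS>M)\le c_1/4$. For any $\delta\le c_1/4$, Lemma 5 shows that
$$\mathcal A=\{\|W\|_F^2\le\gamma n,\ \ \mathbb E_hS\le M,\ \ r\le\delta\}$$
has probability bounded away from zero. This event belongs to $\mathcal O$.

All three comparisons in (2) hold, with the sign of $t$ for the jackknife+, whenever
$$|w_i|\le1/2\qquad\text{and}\qquad |t|>2|g_i|(S+1/Q_i).$$
Condition on $\mathcal O$, on the event $\mathcal A$. The first inequality fails with probability at most $4\gamma$. The variables $g_i$, $S$ and $1/Q_i$ are uniformly bounded in probability, while $t$ has the law of $N/r$. For small enough $\delta$, the second inequality therefore fails with probability at most $\gamma$.

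Coverage requires more than $n-\ell\ge\alpha n/2$ failed comparisons. By Markov's inequality, on $\mathcal A$,
$$\mathbb E[1-\alpha_n\mid\mathcal O]\le10\gamma/\alpha=(1-\beta)/2.$$
Hence $\mathbb P(\alpha_n>\beta)\ge\mathbb P(\mathcal A)/2$, which proves Theorem 2. ∎

## E Least Squares Without a Penalty

Suppose first that $k=n-d\ge1$. Let the columns of $U$ be a uniformly chosen orthonormal basis of $\ker Z^\top$, and put $\zeta=U^\top\varepsilon$. As $\lambda\downarrow0$, we have $P/m\to UU^\top/k$, and $W$ and $S$ have finite limits. Lemma 2 holds for these limits by Fatou's lemma, and the proof of Lemma 3 applies unchanged.

Writing $U_i$ for row $i$ of $U$, and using (G3), we get
$$R_i=\frac{\langle U_i,\zeta\rangle}{\|U_i\|^2},\qquad \hat\tau^2=\frac{n\|\zeta\|^2}{k^2},\qquad \tau^2\overset{\mathrm{law}}=1+\frac{\chi_d^2}{\chi_{k+1}^2},\tag{17}$$
with independent chi-square variables. The vector $\zeta$ is standard normal and independent of $(Z,U,\tau)$. The law of $\alpha_n$ depends on neither $\Sigma$ nor $\theta$.

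**Proof of Proposition 1.** By Lemma 2 and (17), with probability at least $1/2$,
$$\rho\le C/\sqrt k,\qquad \tau^2\ge(n/k)(1-C/\sqrt k).$$
Fix a large constant $T$. For all sufficiently large $k$, the independent event $\|\zeta\|^2\le k-T\sqrt k$ has probability bounded below. On the intersection, $r\le1-T/(4\sqrt k)$, so
$$1-\Psi(qr)\ge\alpha+cT/\sqrt k.$$
By Lemma 3 and Markov's inequality, $\alpha_n\ge\alpha+(cT-C)/\sqrt k$ with conditional probability at least $1/2$. Choose $T$ with $cT-C\ge1$. Theorem 2 covers the finitely many remaining values of $k$. ∎

**Proof of Theorem 3(a).** Let $\hat\theta_{-1}$ be the fit without example $1$. Let $\tilde h$ be the projection of $h_1$ onto the kernel of the other $n-1$ rows. This kernel has dimension $k+1$ and is orthogonal to $\hat\theta_{-1}$. Minimum-norm interpolation gives
$$\hat\theta=\hat\theta_{-1}+R_1\frac{\tilde h}{\|\tilde h\|^2},\qquad
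\|\hat\theta\|^2=\|\hat\theta_{-1}\|^2+\frac{R_1^2}{\|\tilde h\|^2}.$$
By (G3), the noise part of $\hat\theta_{-1}$ has squared norm distributed as $\chi_{n-1}^2/\chi_{k+2}^2$. Its signal part is bounded, so $\|\hat\theta_{-1}\|\to\infty$ in probability. Also,
$$R_1=-\langle\hat\theta_{-1},h_1\rangle+O_{\mathbb P}(1),\qquad \tau=\|\hat\theta\|+O(1).$$
Given the other examples, $\langle\hat\theta_{-1},h_1\rangle/\|\hat\theta_{-1}\|$ is standard normal and independent of $\|\tilde h\|\sim\chi_{k+1}$. Therefore
$$\frac{|R_1|}\tau\ \Rightarrow\ \frac{|N|\,\chi_{k+1}}{\sqrt{N^2+\chi_{k+1}^2}}=V_k.$$

The conditional coverage $1-\alpha_n$ is the $\ell$th smallest of the numbers $\Psi(|R_i|/\tau)$. Hence
$$1-\alpha_n\le\Psi(v)+\frac1{n-\ell+1}\sum_i\big(\Psi(|R_i|/\tau)-\Psi(v)\big)_+.$$
The mean of the right-hand side tends to $\mathbb E[\Psi(V_k)\mid V_k\ge v]$. Concavity of $\Psi$ gives the stated bound.

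For $k=0$, write a standard Gaussian pair in polar coordinates $(\varrho,\omega)$. Then $V_0=\varrho|\sin2\omega|/2$, which has the law of $|N|/2$, as observed by Shepp [1964]. Its upper tail mean is $\varphi(q)/\alpha$.

For general $k$, we have $V_k\le\frac12(N^2+\chi_{k+1}^2)^{1/2}$. Its upper tail mean is therefore at most $(\frac12+o(1))\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$. The Gaussian tail estimate gives the lower bound $\alpha^{1/4+o(1)}$. ∎

**Proof of Theorem 3(b).** The matrix $U$ has the law of $G(G^\top G)^{-1/2}$ for an $n\times k$ standard Gaussian matrix $G$. The empirical law of the rows $\sqrt nU_i$ thus converges to $\mathcal N(0,I_k)$. By (17), the $\ell$th smallest $|R_i|$ equals $\sqrt n\,(q_k\|\zeta\|+o_{\mathbb P}(1))$. Independently of $\zeta$, we have $\sqrt n/\tau\Rightarrow\chi_{k+1}$. This proves the limit law for $\alpha_n$.

For a constant $c_k$, the probability $\mathbb P(\chi_k\le u)$ is at most $c_ku^k$ and is asymptotic to it as $u\downarrow0$. Let $o_1$ be the first coordinate of a uniform unit vector in $\mathbb R^k$. As $\alpha\to0$, dominated convergence gives
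$$\alpha=\mathbb P\left(\chi_k<\frac{|o_1|}{q_k}\right)\sim c_kq_k^{-k}\,\mathbb E|o_1|^k,$$
$$\lim_n\mathbb E\alpha_n=\mathbb P\left(\chi_k<\frac{|N|}{q_k\chi_{k+1}}\right)\sim c_kq_k^{-k}\,\mathbb E|N|^k\,\mathbb E\chi_{k+1}^{-k}.$$
Since $\mathbb E|N|^k=\mathbb E\chi_k^k\,\mathbb E|o_1|^k$, the ratio tends to
$$\mathbb E\chi_k^k\;\mathbb E\chi_{k+1}^{-k}=\frac{\Gamma(k)\,\Gamma(1/2)}{\Gamma(k/2)\,\Gamma((k+1)/2)}=2^{k-1},$$
by the duplication formula for the gamma function. ∎
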